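# Regularization of Koopman operators for all observables at once: an oracle inequality and the price of linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different observables of a dynamical system call for different regularization parameters, but tuning the parameter for each observable destroys the linearity of a Koopman approximation. We study the cost of keeping linearity. Given a bounded kernel, independent snapshot pairs and a finite list of regularized approximations with not too small parameters, we construct one linear operator from the data. On every observable, its squared error is at most $1+O(\varepsilon)$ times the slightly penalized squared error of the list member that is best for that observable, plus a remainder. For lists of logarithmic length the remainder is, up to logarithmic factors, $\min_r(s_{r+1}^2+r/n)$, where $s_r$ are the singular values of the Koopman operator and $n$ is the size of a second sample. No invariance, source or spectral condition is assumed. For each decay $s_r\asymp r^{-s}$, $s>1/2$, we exhibit stochastic differential equations for which every linear approximation needs a remainder of this order. For smoothing diffusions the remainder is nearly parametric.

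*Key words:* Koopman operator, general regularization scheme, parameter choice, oracle inequality, reproducing kernel Hilbert space.

## 1 Introduction

The Koopman operator $K$ sends an observable $f$ of a Markov process to its expected value $Kf$ after a fixed time. Its appeal is linearity: an approximation that is itself a linear operator can be iterated and decomposed into modes. In a reproducing kernel Hilbert space (RKHS) $H$, such approximations are obtained by regularized inversion of an empirical covariance operator [10, 17]. Pereverzyev and Solodky [16] treated the standard regularization methods in one scheme. For $KH\subset H$, they showed that $m$ snapshot pairs and the a priori parameter $\alpha\asymp m^{-1/2}$ give an operator norm error $O(m^{-1/4})$. They also drew attention to how little is known about the choice of $\alpha$. Faster rates hold under source and spectral conditions [11, 12, 14], again with a single parameter.

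A single parameter is a compromise, because the best value for $f$ depends on the smoothness of $Kf$ and on the noise in the observed values of $f$. For one fixed observable, a good value can be found by balancing [6] or validation [3], or the candidates can be aggregated [2, 5]. The resulting prediction is not linear in $f$. We therefore ask whether one linear operator can be as accurate on every observable as the method tuned for that observable.

The answer is governed by the singular values $s_1\ge s_2\ge\dots$ of $K:H\to L_{2,\mu}$, through
$$\pi_n(K)=\min_{r\ge1}\Big(s_{r+1}^2+\frac rn\Big).\tag{1.1}$$
We work with a bounded kernel and two independent samples of $m$ and $n\le m$ pairs. The parameters are bounded below by a number $\lambda$ of order $n^{-1}\log^3m$, and a competitor $u$ is charged its squared error plus $\lambda\|u\|_H^2$. Our results are as follows.

* **Oracle inequality (Theorem 4.1).** One data-driven linear operator matches the best member of a finite list on all observables simultaneously, with leading constant arbitrarily close to one. For lists of logarithmic length, the remainder is $\pi_n(K)\|f\|_H^2$ up to logarithms. The condition $KH\subset H$ is not needed.
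* **Price of linearity (Theorem 5.1).** On classes of diffusions with $s_r\asymp r^{-s}$, $s>1/2$, no estimator with values in linear operators has a remainder of smaller order. Estimators that are nonlinear in $f$ do.
* **Gain over scalar parameters (Theorem 5.2).** For Brownian motion on the circle and suitable kernels, our operator has error $m^{-1/2}$ in the norm of [16], up to logarithms. Every method of qualification at least one, with any $\alpha\ge\lambda$, has error at least $m^{-1/4-\omega}$, where $\omega>0$ is arbitrarily small.

The closest earlier result is due to Matsuda [13]. Using the singular value shrinkage of Efron and Morris [7], he obtained simultaneous adaptation for all linear combinations of finitely many Gaussian sequences with known noise. Regularization that varies over a prescribed output basis appears in multilevel operator learning [9]; see also [4]. We compare with these works in Remark 5.2.

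Section 2 fixes the setting and the probabilistic tools. Section 3 presents the construction and its main property. The oracle inequality is proved in Section 4, and the two lower bounds in Section 5.

## 2 Definitions, notation and concepts

Let $(\mathcal X,\mu)$ be a probability space, and let $\rho_t(x,dy)$ be the transition kernel at a fixed time $t$ of a Markov process, for example a solution of $dX_t=b(X_t)dt+\sigma(X_t)dW_t$. Put
$$Kf(x)=K^tf(x)=\int f(y)\rho_t(x,dy).$$
The norm of $L_{2,\mu}$ is written $\|\cdot\|_\mu$. The measure $\mu$ need not be invariant.

**Assumption 2.1.** *$H$ is a separable real RKHS on $\mathcal X$ with a measurable kernel satisfying $k(x,x)\le1$.*

Let $\Phi(x)=k(x,\cdot)$ and $\Psi(x)=\int\Phi(y)\rho_t(x,dy)$. Then $Kf(x)=\langle f,\Psi(x)\rangle_H$ and $\|\Psi(x)\|_H\le1$. Hence $\sum_rs_r^2\le1$, and
$$n^{-1}\le\pi_n(K)\le2n^{-1/2}.$$
We write $C=\int\Phi\otimes\Phi\,d\mu$ and $\mathcal N(\alpha)=\operatorname{tr}C(C+\alpha)^{-1}\le1/\alpha$. A bounded quadratic form on $H$ is identified with its operator: $Q[f]=\langle Qf,f\rangle_H$.

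**Assumption 2.2.** *The pairs $(x_i,y_i)$, $i\le m$, and $(x_i',y_i')$, $i\le n$, where $n\le m$, are independent with law $\mu(dx)\rho_t(x,dy)$.*

Equip $\mathbb R^m$ with $\langle v,w\rangle_m=m^{-1}\sum v_iw_i$. Define operators from $H$ to $\mathbb R^m$ by
$$Sf=(f(x_i))_i,\quad S_yf=(f(y_i))_i,\quad K_mf=(Kf(x_i))_i,\quad \Xi=S_y-K_m,$$
and put $\hat C=S^*S$. We call $(x_1,\dots,x_m)$ the design. We have $(\Xi f)_i=\langle\xi_i,f\rangle_H$ with $\xi_i=\Phi(y_i)-\Psi(x_i)$. Given the design, the $\xi_i$ are independent and centered, and $\|\xi_i\|_H\le2$.

Fix $\varepsilon,\delta\in(0,1)$ and set
$$\ell=\log\frac m\delta,\qquad\lambda=\frac{\ell^3}{\varepsilon^2n},\qquad\theta=\frac{\varepsilon}{\sqrt\ell}=\frac{\ell}{\sqrt{n\lambda}}.\tag{2.1}$$
We assume $\lambda\le1$. The letters $\gamma$ and $c$ stand for positive constants whose values may change. Up to and including Theorem 4.1, they depend only on $\gamma_0$ from (3.1). We take $m\ge m_0$, with $m_0$ so large that the quantities $\gamma/\sqrt\ell$ arising below are at most $1/2$. "With high probability" (w.h.p.) means with probability at least $1-\delta m^{-2}$.

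We use two known inequalities, valid for $u\ge1$.

**(P)** [18, Theorem 3.5]. Independent centered vectors $Z_i$ in a Hilbert space with $\|Z_i\|\le c_i$ satisfy $\|\sum Z_i\|^2\le2u\sum c_i^2$ with probability at least $1-2e^{-u}$.

**(B)** [19, Theorem 7.3.1], [15]. Let $Z_i$ be at most $m$ independent centered operators with $\|Z_i\|_{HS}\le B$. Suppose both variances $\sum\mathbb EZ_i^*Z_i$ and $\sum\mathbb EZ_iZ_i^*$ have norm at most $\sigma_*^2$. Then $\|\sum Z_i\|\le\gamma(\sigma_*\sqrt u+Bu)$ with probability at least $1-\gamma me^{-u}$.

To get this form of (B), add a rank-one operator of norm $B^2$ to one variance, which makes the intrinsic dimension at most $2m+1$. The infinite-dimensional case follows by approximation. We always take $u$ to be a large constant multiple of $\ell$.

**Lemma 2.1.** *(a) Let $N\in\{m,n\}$, let $\zeta_1,\dots,\zeta_N$ be independent vectors in a Hilbert space with $\|\zeta_i\|\le\gamma$, and put $\Sigma=N^{-1}\sum\mathbb E\zeta_i\otimes\zeta_i$. For fixed $\nu\ge\ell/N$, w.h.p. for all $v$,*
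$$\Big|\frac1N\sum\langle\zeta_i,v\rangle^2-\Sigma[v]\Big|\le\gamma\sqrt{\frac{\ell}{N\nu}}\,\big(\Sigma[v]+\nu\|v\|^2\big).$$

*(b) If an operator $B$ from $\mathbb R^m$ to a Hilbert space depends only on the design, then w.h.p. $\|B\Xi\|^2\le\gamma\ell\|B\|_{HS}^2/m$. The same holds for the second sample, with $n$ in place of $m$.*

*Proof.* For (a), put $\tilde\zeta_i=(\Sigma+\nu)^{-1/2}\zeta_i$ and apply (B) to the centered versions of $N^{-1}\tilde\zeta_i\otimes\tilde\zeta_i$. Their Hilbert–Schmidt norms and the variances are at most $\gamma/(N\nu)$.

For (b), let $e_i$ be the coordinate vectors. Apply (P) to $B\Xi=\sum Be_i\otimes\xi_i$ in the Hilbert–Schmidt norm, noting that $\sum\|Be_i\|^2=\|B\|_{HS}^2/m$. □

For $u,f\in H$ define the loss
$$L(u,f)=\|u-Kf\|_\mu^2+\lambda\|u\|_H^2+\lambda\|f\|_H^2.$$
Let $L_m$ and $L_n'$ be the same expression with $\mu$ replaced by the empirical measure of the $x_i$ and of the $x_i'$, respectively. Apply Lemma 2.1(a) with $\nu=\lambda$ to the values of $(\Phi,-\Psi)\in H\oplus H$ at the points of each sample. W.h.p., for all $u,f$,
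$$|L_m(u,f)-L(u,f)|+|L_n'(u,f)-L(u,f)|\le\gamma\theta L(u,f).\tag{2.2}$$
Taking $f=0$ gives
$$C+\alpha\preceq2(\hat C+\alpha)\quad\text{for all }\alpha\ge\lambda.\tag{2.3}$$

For the analysis only, let $r$ attain the minimum in (1.1). Let $P$ be an orthogonal projection in $H$ of rank at most $r$ with $\|K(I-P)\|_{H\to L_{2,\mu}}\le s_{r+1}$, and put
$$\eta^2=s_{r+1}^2+r\lambda\le\varepsilon^{-2}\ell^3\pi_n(K).$$
Then (2.2) with $u=0$ yields
$$\|K_m(I-P)\|\le2\eta.\tag{2.4}$$

## 3 General regularization scheme and the choice of a dictionary

As in [1, 16], a regularization method is described by functions $g_\alpha$ with
$$(z+\alpha)|g_\alpha(z)|\le\gamma_0,\qquad0\le z\le1.\tag{3.1}$$
It produces the approximation
$$\hat K_\alpha=g_\alpha(\hat C)S^*S_y:H\to H.$$
The method has qualification at least one if, in addition,
$$(z+\alpha)|1-zg_\alpha(z)|\le\gamma_1\alpha,\qquad0\le z\le1.\tag{3.2}$$
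Both conditions hold for the Tikhonov method, its iterated versions, and the spectral cut-off $g_\alpha(z)=z^{-1}\mathbf 1_{z\ge\alpha}$. Theorem 4.1 needs only (3.1).

Fix a list of $M\le m$ such functions, possibly from different methods, with parameters $\alpha_j\ge\lambda$. Denote the resulting operators by $\hat K_1,\dots,\hat K_M$. Our approximation is built in three steps.

**Compression.** Let $F=g(\hat C)S^*S_y$ be a member of the list. Introduce the matrices
$$A=Sg(\hat C)S^*,\qquad G=S(\hat C+\lambda)g^2(\hat C)S^*,$$
with diagonal entries $d_i=A_{ii}$ and $w_i=G_{ii}$. Let $R=S_y-SF$ be the residual operator, and put $\|u\|_\lambda^2=\|Su\|_m^2+\lambda\|u\|_H^2$. For $\tau>0$ define
$$Q[f]=\frac1m\sum_iw_i(Rf)_i^2+\tau\|f\|_H^2,\qquad T[f]=\|Ff\|_\lambda^2+\varepsilon Q[f],$$
$$\langle f,\Delta h\rangle_H=\frac1m\sum_i\big(f(y_i)(Fh)(x_i)-d_i(Rf)_i\,h(y_i)\big).$$
Let $\mathcal R(F,\tau)$ be the span of the vectors $T^{-1/2}v$, where $v$ runs over the right singular vectors of $Q^{-1/2}\Delta T^{-1/2}$ with singular value greater than $\sqrt\varepsilon$.

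The form $\Delta$ estimates $\langle K_mf,SFh\rangle_m$. Its second term is a diagonal correction of the kind used in unbiased risk estimation. Thus we retain the directions $h$ for which $Fh$ is visibly correlated with the range of $K$.

**Dictionary.** Let $\mathcal U\subset H$ be the sum of the spaces $\hat K_j\mathcal R(\hat K_j,2^i\lambda)$ over all $j\le M$ and all integers $0\le i\le3\ell$ for which
$$\dim\mathcal R(\hat K_j,2^i\lambda)\le2^i.\tag{3.3}$$

**Refitting.** Using the second sample, put
$$\hat Kf=\arg\min_{u\in\mathcal U}\Big\{\frac1n\sum_{i=1}^n\big(u(x_i')-f(y_i')\big)^2+\lambda\|u\|_H^2\Big\}.\tag{3.4}$$

The map $\hat K:H\to H$ is linear and of finite rank. It uses no information about $K$ or $\mu$ beyond the data. On the orthogonal complement of the $\Phi(y_i)$, the operator $\Delta$ vanishes and $Q,T$ are multiples of the identity. All three steps therefore reduce to matrix computations.

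To analyze the compression, we first control quadratic forms in the noise uniformly over $H$. The proof uses the standard decoupling by random partitions [21, Section 6.1].

**Lemma 3.1.** *Let $J$ be an operator from $\mathbb R^m$ to a Hilbert space that depends only on the design, with $\|J\|\le\gamma$. Put $w_i=(J^*J)_{ii}$ and*
$$D[f]=\frac1m\sum_iw_i\langle\xi_i,f\rangle_H^2,\qquad V[f]=\mathbb E\big(D[f]\mid x_1,\dots,x_m\big)+\lambda\|f\|_H^2.$$

*(a) Let $B$ be a symmetric matrix depending only on the design, with zero diagonal, $\|B\|\le\gamma$ and $\sum_jB_{ij}^2\le\gamma w_i$. Then w.h.p., for all $f,h\in H$,*
$$|\langle\Xi f,B\Xi h\rangle_m|\le\gamma\theta\sqrt{V[f]V[h]}.$$

*(b) W.h.p., for all $f\in H$, both $D[f]+\lambda\|f\|_H^2$ and $\|J\Xi f\|^2+\lambda\|f\|_H^2$ lie between $V[f]/2$ and $2V[f]$.*

*Proof.* Condition on the design and put $\zeta_i=V^{-1/2}\xi_i$. Then
$$\|\zeta_i\|_H^2\le4/\lambda,\qquad\frac1m\sum_iw_i\mathbb E\zeta_i\otimes\zeta_i\preceq I.$$
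For (a) we must bound the norm of $U=m^{-1}\sum_{i,j}B_{ij}\zeta_i\otimes\zeta_j$. For $E\subset\{1,\dots,m\}$ set
$$\chi_i=\sum_{j\notin E}B_{ij}\zeta_j,\qquad U_E=\frac1m\sum_{i\in E}\zeta_i\otimes\chi_i.$$
Since $B$ has zero diagonal, $U$ is four times the average of $U_E$ over all $E$.

Fix $E$. By (P), $\|\chi_i\|_H^2\le\gamma\ell w_i/\lambda$ for all $i$. Next, $m^{-1}\sum_{i\le m}\chi_i\otimes\chi_i=Y^*Y$, where
$$Y=m^{-1/2}\sum_{j\notin E}B_{\cdot j}\otimes\zeta_j$$
maps $H$ into $\mathbb R^m$ with the unnormalized Euclidean norm. The summands of $Y$ have norm at most $\gamma(m\lambda)^{-1/2}\le\gamma/\ell$, and both variances are at most $\gamma$. So (B) gives $\|Y\|^2\le\gamma\ell$.

Now condition also on the $\zeta_j$, $j\notin E$, and suppose these bounds hold. The summands of $U_E$ are independent and centered, with norm at most $\gamma\sqrt\ell/(m\lambda)$. Their variances are
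$$\frac1{m^2}\sum_{i\in E}\|\chi_i\|_H^2\,\mathbb E\zeta_i\otimes\zeta_i\quad\text{and}\quad\frac1{m^2}\sum_{i\in E}\mathbb E\|\zeta_i\|_H^2\,\chi_i\otimes\chi_i,$$
and both have norm at most $\gamma\ell/(m\lambda)$. Hence
$$\|U_E\|\le\gamma\Big(\frac{\ell}{\sqrt{m\lambda}}+\frac{\ell^{3/2}}{m\lambda}\Big)\le\gamma\theta.$$
We choose the constants so that, for each $E$, this fails with probability at most $\delta m^{-5}$.

By Markov's inequality, outside an event of probability $\delta m^{-3}$ the bound fails for at most a fraction $m^{-2}$ of the sets $E$. For every $E$ we have $\|U_E\|\le4\|B\|/\lambda$. Averaging gives $\|U\|\le\gamma\theta+\gamma/(m^2\lambda)\le\gamma\theta$, which proves (a).

For (b), Lemma 2.1(a) applied to $\sqrt{w_i}\,\xi_i$ gives $|D[f]+\lambda\|f\|_H^2-V[f]|\le\gamma\theta V[f]$. Moreover, $\|J\Xi f\|^2-D[f]=\langle\Xi f,B\Xi f\rangle_m$, where $B$ is the off-diagonal part of $J^*J$. Part (a) applies because $\sum_j(J^*J)_{ij}^2\le\|J\|^2w_i$. □

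The next proposition shows that each member of the list can be replaced by at most $r$ functions, at almost no loss on any observable.

**Proposition 3.2.** *Let $F$ be a member of the list. With probability at least $1-\gamma\delta m^{-2}$, for all $\tau\ge\eta^2/\theta^2$ we have $\dim\mathcal R(F,\tau)\le r$ and*
$$\min_{h\in\mathcal R(F,\tau)}L_m(Fh,f)\le(1+\gamma\varepsilon)L_m(Ff,f)+\gamma\varepsilon\tau\|f\|_H^2\quad\text{for all }f\in H.$$

*Proof.* We use (2.4) and a bounded number of events from Lemmas 2.1 and 3.1. None of them depends on $\tau$. Note that $\lambda\le\eta^2\le\theta^2\tau$, and abbreviate
$$\Lambda[f]=L_m(Ff,f)+\tau\|f\|_H^2,\qquad\Gamma[h]=\|Fh\|_\lambda^2+Q[h]\le T[h]/\varepsilon.$$

*Step 1: the matrices.* Define $J:\mathbb R^m\to\mathbb R^m\oplus H$ by $Jv=(Av,\sqrt\lambda\,g(\hat C)S^*v)$. Then $J^*J=G$ and $JS_yf=(SFf,\sqrt\lambda Ff)$. By (3.1) and $\alpha\ge\lambda$, we have $\|A\|\le\|J\|\le\gamma_0$. Since
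$$w_i=\tfrac1m\langle\Phi(x_i),(\hat C+\lambda)g^2(\hat C)\Phi(x_i)\rangle_H,\qquad d_i=\tfrac1m\langle\Phi(x_i),g(\hat C)\Phi(x_i)\rangle_H,$$
and $A^2\preceq G$, we also have
$$w_i\le\frac{\gamma_0^2}{m\lambda}\le\gamma\theta^2,\qquad d_i^2\le\frac{w_i}{m\lambda}\le\theta^2w_i,\qquad\sum_jA_{ij}^2\le w_i.\tag{3.5}$$
Let $D$ and $V$ be the forms of Lemma 3.1 for this $J$.

*Step 2: comparison of the quadratic forms.* Let $B$ be either $J$ or the map $v\mapsto Jv-(v,0)$, and let $\Pi$ be the orthogonal projection onto $BK_mPH$. It has rank at most $r$ and depends only on the design. Lemma 2.1(b) therefore gives $\|\Pi J\Xi\|\le\gamma\eta$. By (2.4), $\|(I-\Pi)BK_m\|\le\gamma\eta$. Splitting $J\Xi f$ by $\Pi$, we obtain
$$\|J\Xi f\|\le\|BK_mf+J\Xi f\|+\gamma\eta\|f\|_H.$$
For the two choices of $B$, the vector on the right is $(SFf,\sqrt\lambda Ff)$ and $(SFf-K_mf,\sqrt\lambda Ff)$, respectively. Lemma 3.1(b) now gives
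$$V\preceq\gamma\Gamma,\qquad V\preceq\gamma\Lambda.\tag{3.6}$$

From $Rf=\Xi f-(SFf-K_mf)$ and (3.5),
$$\Big|\Big(\frac1m\sum_iw_i(Rf)_i^2\Big)^{1/2}-D[f]^{1/2}\Big|\le\gamma\theta\Lambda[f]^{1/2}.\tag{3.7}$$
Together with $D\preceq2V$ and (3.6), this gives $Q\preceq\gamma\Lambda$.

Conversely, let $Pf=0$. By (2.4), Lemma 3.1(b) and (3.7),
$$\Lambda[f]^{1/2}\le\|J\Xi f\|+\gamma\sqrt\tau\|f\|_H\le\gamma D[f]^{1/2}+\gamma\sqrt\tau\|f\|_H\le\gamma Q[f]^{1/2}+\gamma\theta\Lambda[f]^{1/2}.$$
The last term can be absorbed on the left. Thus
$$Q[f]\le\gamma\Lambda[f]\ \text{ for all }f,\qquad\Lambda[f]\le\gamma Q[f]\ \text{ for }f\in\ker P.\tag{3.8}$$

*Step 3: accuracy of $\Delta$.* We claim that for all $f,h\in H$,
$$|\langle f,\Delta h\rangle_H-\langle K_mf,SFh\rangle_m|\le\gamma\theta\sqrt{\Lambda[f]\Gamma[h]}\le\gamma\sqrt{\varepsilon/\ell}\,\sqrt{\Lambda[f]T[h]}.\tag{3.9}$$
Put $d=\operatorname{diag}(d_i)$ and $A^\circ=A-d$. Since $SF=AS_y$, the difference on the left equals
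$$\langle SFf-K_mf,\,dS_yh\rangle_m+\langle\Xi f,A^\circ S_yh\rangle_m.\tag{3.10}$$
From $S_yh=SFh+Rh$ and (3.5) we get $\|dS_yh\|_m\le\gamma\theta\,\Gamma[h]^{1/2}$. This bounds the first term of (3.10).

For the second term, note that
$$\|A^\circ\Xi f\|_m\le\|J\Xi f\|+\theta D[f]^{1/2}\le\gamma V[f]^{1/2},\tag{3.11}$$
and split $S_yh=\Xi h+K_m(I-P)h+K_mPh$. Lemma 3.1(a), which applies to $A^\circ$ by (3.5), gives
$$|\langle\Xi f,A^\circ\Xi h\rangle_m|\le\gamma\theta\sqrt{V[f]V[h]}.$$
By (2.4) and (3.11),
$$|\langle A^\circ\Xi f,K_m(I-P)h\rangle_m|\le\gamma V[f]^{1/2}\,\eta\|h\|_H.$$
Lemma 2.1(b), applied to the projection onto $A^\circ K_mPH$, gives
$$|\langle\Xi f,A^\circ K_mPh\rangle_m|\le\gamma\eta\|f\|_H\,\|A^\circ K_mPh\|_m.$$
The last norm is at most $\gamma\,\Gamma[h]^{1/2}$, because each term on the right of
$$A^\circ K_mPh=SFh-dS_yh-A^\circ\Xi h-A^\circ K_m(I-P)h$$
satisfies this bound. Finally, $\eta\|f\|_H\le\theta\Lambda[f]^{1/2}$ and $\eta\|h\|_H\le\theta\,\Gamma[h]^{1/2}$. With (3.6), these estimates prove (3.9).

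*Step 4: the dimension.* If $Pf=0$, then $\|K_mf\|_m\le2\eta\|f\|_H\le2\theta Q[f]^{1/2}$. By (3.8) and (3.9), for such $f$ and all $h$,
$$|\langle f,\Delta h\rangle_H|\le\gamma\sqrt{\varepsilon/\ell}\,\sqrt{Q[f]T[h]}\le\sqrt{\varepsilon Q[f]T[h]}.$$
The subspace $Q^{1/2}\ker P$ has codimension at most $r$. By the min–max principle, at most $r$ singular values of $Q^{-1/2}\Delta T^{-1/2}$ exceed $\sqrt\varepsilon$.

*Step 5: the approximation.* Write $f=f_1+f_2$, where $f_1\in\mathcal R(F,\tau)$ and $f_2$ is $T$-orthogonal to this space. By construction, $|\langle f,\Delta f_2\rangle_H|\le\sqrt{\varepsilon Q[f]T[f_2]}$. Hence (3.8) and (3.9) imply
$$|\langle K_mf,SFf_2\rangle_m|\le\gamma\sqrt{\varepsilon\Lambda[f]T[f_2]}.$$
Orthogonality gives
$$\|Ff_1\|_\lambda^2\le T[f_1]=\|Ff\|_\lambda^2+\varepsilon Q[f]-T[f_2].$$
Therefore
$$\begin{aligned}L_m(Ff_1,f)-L_m(Ff,f)&=\|Ff_1\|_\lambda^2-\|Ff\|_\lambda^2+2\langle K_mf,SFf_2\rangle_m\\&\le\varepsilon Q[f]-T[f_2]+\gamma\sqrt{\varepsilon\Lambda[f]T[f_2]}\\&\le\gamma\varepsilon\Lambda[f].\qquad\square\end{aligned}$$

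## 4 Main result

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\ell$ and $\lambda\le1$ be given by (2.1), and let $m\ge m_0$. Let $\hat K_1,\dots,\hat K_M$, $M\le m$, be generated by functions satisfying (3.1) with parameters $\alpha_j\ge\lambda$. Then, with probability at least $1-\delta$, the linear operator (3.4) satisfies*
$$\|\hat Kf-Kf\|_\mu^2\le(1+\gamma\varepsilon)\min_{j\le M}\Big(\|\hat K_jf-Kf\|_\mu^2+\lambda\|\hat K_jf\|_H^2\Big)+\gamma\,\frac{\ell^2(\ell^2+M)}{\varepsilon^3}\,\pi_n(K)\|f\|_H^2$$
*simultaneously for all $f\in H$. The constants $\gamma$ and $m_0$ depend only on $\gamma_0$.*

*Proof.* We work on the event where (2.2) holds and Proposition 3.2 holds for every member of the list.

Let $i_*$ be the least integer with $\tau_*:=2^{i_*}\lambda\ge\eta^2/\theta^2$. Since $\eta^2\ge r\lambda$ and $\theta^2\lambda=\ell^2/n$,
$$r\ell\le2^{i_*}\le2n\eta^2/\ell^2.$$
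The bounds $r\le2\sqrt n$ and $\lambda\le1$ give $\eta^2\le3\sqrt n$, so $0\le i_*\le3\ell$.

For each $j$, the levels $i<i_*$ contribute at most $2^{i_*}$ dimensions to $\mathcal U$ in total, by (3.3). Each level $i\ge i_*$ satisfies (3.3) and contributes at most $r$ dimensions, by Proposition 3.2. Consequently
$$\dim\mathcal U\le M\big(2^{i_*}+(3\ell+1)r\big)\le\gamma Mn\eta^2/\ell^2.\tag{4.1}$$
Using the level $i_*$ and (2.2), we get for all $f$ and $j$
$$\min_{u\in\mathcal U}L(u,f)\le(1+\gamma\varepsilon)L(\hat K_jf,f)+\gamma\varepsilon\tau_*\|f\|_H^2.\tag{4.2}$$

Let $S',K_n',\Xi'$ be the analogues of $S,K_m,\Xi$ for the second sample. Let $\Pi'$ be the orthogonal projection of $\mathbb R^n\oplus H$ onto $\{(S'u,\sqrt\lambda u):u\in\mathcal U\}$. Definition (3.4) means that
$$(S'\hat Kf,\sqrt\lambda\hat Kf)=\Pi'(K_n'f+\Xi'f,\,0).$$
By Pythagoras' theorem,
$$L_n'(\hat Kf,f)=\min_{u\in\mathcal U}L_n'(u,f)+\|\Pi'(\Xi'f,0)\|^2.$$
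The projection $\Pi'$ depends only on the first sample and on the points $x_i'$. By Lemma 2.1(b), w.h.p. the last term is at most $\gamma\ell n^{-1}\dim\mathcal U\,\|f\|_H^2$ for all $f$.

Combining this with (2.2), (4.1) and (4.2), we obtain
$$L(\hat Kf,f)\le(1+\gamma\varepsilon)\min_jL(\hat K_jf,f)+\gamma\Big(\frac\ell\varepsilon+\frac M\ell\Big)\eta^2\|f\|_H^2.$$
It remains to use $\lambda\le\eta^2\le\varepsilon^{-2}\ell^3\pi_n(K)$. The total probability of failure is at most $\gamma M\delta m^{-2}\le\delta$. □

**Remark 4.1.** The minimum is taken over the errors actually incurred on the given sample, and the minimizing index may depend on $f$. The penalty $\lambda\|\hat K_jf\|_H^2$ is mild. For example, if $K$ is bounded on $H$ and $\alpha_j\ge m^{-1/2}$, Lemma 2.1(b) gives $\|\hat K_j\|_{H\to H}\le\gamma_0\|K\|_{H\to H}+\gamma\sqrt\ell$ w.h.p. The penalty is then of order $1/n$, up to logarithms.

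The next lemma is the usual bias–variance estimate (cf. [1]), stated for the loss $L$. It shows that the penalty does not alter the usual bounds for smaller parameters either.

**Lemma 4.2.** *Let $g_\alpha$ satisfy (3.1) and (3.2) with $\alpha\ge\lambda$. With probability at least $1-\gamma\delta m^{-2}$, whenever $Kf=C^\nu h$ with $f,h\in H$ and $0\le\nu\le1/2$,*
$$L(\hat K_\alpha f,f)\le\gamma\Big(\alpha^{1+2\nu}\|h\|_H^2+\frac{\mathcal N(\alpha)}m\|f\|_\infty^2+\lambda\|h\|_H^2+\lambda\|f\|_H^2\Big).$$

*Proof.* Put $q(z)=1-zg_\alpha(z)$. Since $Kf\in H$,
$$\hat K_\alpha f-Kf=-q(\hat C)Kf+g_\alpha(\hat C)S^*\Xi f.\tag{4.3}$$
By (2.3) and the Löwner–Heinz inequality, $\|(\hat C+\alpha)^{-\nu}C^\nu\|\le\sqrt2$. So (3.2) gives
$$\|q(\hat C)Kf\|_\lambda\le\gamma\alpha^{1/2+\nu}\|h\|_H.\tag{4.4}$$

The squared $\lambda$-norm of the last term in (4.3) is
$$\|J\Xi f\|^2\le2V[f]\le2m^{-1}\|f\|_\infty^2\operatorname{tr}G+2\lambda\|f\|_H^2.$$
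Here $\operatorname{tr}G\le\gamma_0^2\operatorname{tr}\hat C(\hat C+\alpha)^{-1}$, and
$$\operatorname{tr}\hat C(\hat C+\alpha)^{-1}\le2\operatorname{tr}\hat C(C+\alpha)^{-1}\le\gamma(\mathcal N(\alpha)+1).\tag{4.5}$$
The last inequality is Lemma 2.1(a) for the scalars $\sqrt\alpha\,\|(C+\alpha)^{-1/2}\Phi(x_i)\|_H$.

We conclude by (2.2) and the inequality $L_m(u,f)\le2\|u-Kf\|_\lambda^2+2\lambda\|Kf\|_H^2+\lambda\|f\|_H^2$. □

From now on we use the **standard setting**: $n=m$, $\delta=1/m$, $\varepsilon$ is fixed, and the list consists of the Tikhonov and spectral cut-off methods with all parameters $\alpha=2^j\lambda\le4$, $j\ge0$. Then $M\le\gamma\ell$, and the list contains the zero operator (a cut-off with $\alpha>1$). Constants may now also depend on $\varepsilon$, $\gamma_1$ and the fixed parameters of each statement.

**Corollary 4.3.** *In the standard setting, let $\mu$ be invariant. Suppose the semigroup on $L_{2,\mu}$ satisfies $\|K^{t'}\|_{HS}^2\le c_0(t')^{-\kappa}$ for some $\kappa>0$ and all $0<t'\le t$. Then, for every kernel satisfying Assumption 2.1,*
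$$\pi_m(K)\le\gamma m^{-1}\log^{1+\kappa}m.$$
*Suppose also that $\mathcal N(\alpha)\le c_0\alpha^{-\beta}$ with $0<\beta\le1$. Then for large $m$, with probability at least $1-2/m$,*
$$\|\hat Kf-Kf\|_\mu\le\gamma\,m^{-\frac{1+2\nu}{2(1+2\nu+\beta)}}$$
*simultaneously for all $\nu\in[0,1/2]$ and all $f$ with $Kf=C^\nu h$, $\|f\|_H\le1$, $\|h\|_H\le1$.*

*Proof.* Let $q=\lceil\log m\rceil$ and $p=\lceil e^2c_0(q/t)^\kappa\rceil$. The $(p+1)$-th singular value of $K^{t/q}$ on $L_{2,\mu}$ is at most $1/e$. Hence the $(pq+1)$-th singular value of $K^t=(K^{t/q})^q$ is at most $e^{-q}$. The embedding of $H$ into $L_{2,\mu}$ has norm at most one, so $s_{pq+1}\le1/m$. This proves the first claim.

For the second, apply Lemma 4.2 to every member of the list. Then use Theorem 4.1 with $\alpha\asymp m^{-1/(1+2\nu+\beta)}$. □

The hypothesis on the semigroup holds whenever the transition density with respect to $\mu$ is at most $c_0(t')^{-\kappa}$. By the classical estimates for fundamental solutions [8], this covers uniformly elliptic equations with Lipschitz coefficients on a torus, reversible or not.

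## 5 The price of linearity and the limits of a scalar parameter

We first show that the term $\pi_n(K)$ is necessary. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $s>1/2$. On $\mathcal X=\mathbb T^2$, with coordinates $(u,v)$, consider
$$du_t=0,\qquad dv_t=b(u_t)\,dt+dW_t.\tag{5.1}$$
Here $b$ belongs to the class $\mathcal B_s$ of smooth real functions with $\|b\|_{H^s(\mathbb T)}\le1$. The uniform measure $\mu$ is invariant. Take $t=1$ and the kernel
$$k\big((u,v),(u',v')\big)=c_s\sum_{p,q\in\mathbb Z}\frac{e^{ip(u-u')+iq(v-v')}}{(1+p^2)^s(1+q^2)^{2s}},$$
normalized by $k(x,x)=1$. Summing first over $p$ gives $\mathcal N(\alpha)\le\gamma\alpha^{-1/(2s)}$.

The Koopman operator of (5.1) acts by
$$K_b\big(h(u)e^{iqv}\big)=e^{-q^2/2}e^{iqb(u)}h(u)e^{iqv}.$$
Since $H^s(\mathbb T)$ is an algebra, multiplication by $e^{iqb}$ has norm at most $e^{\gamma|q|}$ on it. Thus $\|K_b\|_{H\to H}\le\gamma$, so these systems satisfy the invariance condition used in [16].

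The squared singular values of $K_b:H\to L_{2,\mu}$ are $c_se^{-q^2}(1+p^2)^{-s}(1+q^2)^{-2s}$, for every $b$. Hence
$$s_r\asymp r^{-s},\qquad\pi_m(K_b)\asymp m^{-2s/(2s+1)}.$$

**Theorem 5.1.** *Consider (5.1) in the standard setting, with $m$ sufficiently large. Let $\tilde K$ be any estimator, based on the $2m$ pairs, whose values are linear maps from $H$ to $L_{2,\mu}$. Suppose that for each $b\in\mathcal B_s$ and each $f\in H$, with probability at least $0.9$,*
$$\|\tilde Kf-K_bf\|_\mu^2\le m^{1/(8s+4)}\min_jL(\hat K_jf,f)+\Upsilon\|f\|_H^2,\tag{5.2}$$
*where $\Upsilon\ge0$. Then $\Upsilon\ge c\,m^{-2s/(2s+1)}$.*

Thus the remainder cannot be reduced even if the leading constant grows like a small power of $m$, and even if the inequality is required for only one observable at a time.

*Proof.* The idea is to split a fixed observable into one part with a very smooth image and one part with very little noise. Each part is easy to predict, so a linear operator satisfying (5.2) with small $\Upsilon$ would predict their sum too well.

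Extend all operators to complex functions by linearity. Put $N=\lceil m^{1/(2s+1)}\rceil$, $\tau=N^{-2s}\asymp N/m$ and $f_0=e^{iv}$.

*The observable $f_0$ is hard.* Fix a nonzero $\varphi\in C_c^\infty(0,2\pi)$ with $0\le\varphi\le1$. For $a\in\{0,1\}^N$ let
$$b_a(u)=c_1N^{-s}\sum_{l=0}^{N-1}a_l\,\varphi(Nu-2\pi l),\qquad0\le u<2\pi.$$
For each fixed integer $j\ge0$ we have $\|b_a\|_{H^j}\le\gamma c_1N^{j-s}$. By interpolation, $b_a\in\mathcal B_s$ if $c_1$ is small.

The Varshamov–Gilbert lemma [20, Lemma 2.9] provides at least $2^{N/8}$ vectors $a$ at mutual Hamming distances at least $N/8$. Since $K_bf_0=e^{-1/2}e^{ib}f_0$, the corresponding functions $K_{b_a}f_0$ have mutual squared distances at least $c\,c_1^2\tau$.

Reduction modulo $2\pi$ does not increase the Kullback–Leibler divergence. So the divergence between any two of the laws of the data is at most $m\|b_a-b_{a'}\|_\infty^2\le c_1^2N$. For small $c_1$ and large $m$, Fano's inequality [20, Section 2.7] yields a $b=b_a$ for which
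$$\|\tilde Kf_0-K_bf_0\|_\mu^2\ge c\tau\quad\text{with probability at least }3/4.\tag{5.3}$$

*The observable $f_0$ is a sum of two easy ones.* For this $b$ write $f_0=f_1+f_2$, where
$$f_1=e^{-ib}f_0,\qquad f_2=(1-e^{-ib})f_0.$$
Both functions have $H$-norm at most $\gamma$. We apply Lemma 4.2 to their real and imaginary parts.

The image $K_bf_1=e^{-1/2}f_0$ is an eigenfunction of $C$ with a fixed positive eigenvalue. Taking $\nu=1/2$ and $\alpha\asymp\tau^{2/3}$ bounds the loss by
$$\gamma\big(\tau^{4/3}+N^{2/3}/m+\lambda\big)\le\gamma\tau N^{-1/3}.$$
The second function satisfies $\|f_2\|_\infty^2\le\tau$ and $\|K_bf_2\|_H\le\gamma$. Taking $\nu=0$ and $\alpha\asymp N^{2/3}/m$ bounds the loss by
$$\gamma\big(\alpha+\tau/(\alpha m)+\lambda\big)\le\gamma\tau N^{-1/3}.$$

With probability at least $1/2$, these bounds hold and (5.2) holds for all four real observables. Linearity of $\tilde K$ and $m^{1/(8s+4)}\le N^{1/4}$ then give
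$$\|\tilde Kf_0-K_bf_0\|_\mu^2\le\gamma\big(\tau N^{-1/12}+\Upsilon\big).$$
This event intersects the event in (5.3). Hence $\Upsilon\ge c\tau$ for large $m$. □

**Remark 5.1.** The obstruction is due to linearity. The construction and the proof of Theorem 4.1 remain valid when the observables are restricted to a closed subspace $H_0\subset H$. One restricts $Q,T,\Delta$ to $H_0$, projects $\Psi$ and $\xi_i$ onto it, and uses the singular values of $K|_{H_0}$. For $H_0=\operatorname{span}\{f\}$ we have $\pi_m=1/m$. Treating each $f$ separately in this way gives a map, nonlinear in $f$, that satisfies (5.2) with $\Upsilon=\gamma m^{-1}\log^4m$.

For smoothing dynamics the same splitting works in our favor. A linear operator that is accurate on a few observables is accurate on all their combinations, including those for which no single parameter is good.

**Theorem 5.2.** *Let $X_t$ be Brownian motion on $\mathbb T$, let $\mu$ be uniform, and let $t=2$. For every $\omega>0$ there is a translation-invariant kernel satisfying Assumption 2.1 and $KH\subset H$ with the following property. In the standard setting, for large $m$, with probability at least $1-2/m$,*
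$$\|\hat K-K\|_{H\to L_{2,\mu}}\le\gamma m^{-1/2}\log^{5/2}m,$$
*whereas*
$$\|\hat K_\alpha-K\|_{H\to L_{2,\mu}}\ge m^{-1/4-\omega}$$
*for all $\alpha\ge\lambda$ and all $g_\alpha$ satisfying (3.1) and (3.2) with fixed $\gamma_0,\gamma_1$.*

*Proof.* Let $(e_p)_{p\in\mathbb Z}$ be the real orthonormal Fourier basis, with $e_p$ of frequency $|p|$. Then $Ke_p=e^{-p^2}e_p$. Fix a large $a>1$, put $\beta=1-1/a$, and define
$$k(x,x')=\sum_p\kappa_pe_p(x)e_p(x'),\qquad\kappa_p=c_a\begin{cases}(1+|p|)^{-1/\beta},&p\text{ even},\\e^{-ap^2},&p\text{ odd},\end{cases}$$
normalized by $k(x,x)=1$. The functions $f_p=\sqrt{\kappa_p}\,e_p$ form an orthonormal basis of $H$, so $KH\subset H$. Moreover, $Cf_p=\kappa_pf_p$, $\|f_p\|_\infty^2\le2\kappa_p$ and $\mathcal N(\alpha)\le\gamma\alpha^{-\beta}$.

Besides the event of Theorem 4.1, we use $O(\ell)$ events of high probability. As before, $q(z)=1-zg_\alpha(z)$.

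*Upper bound.* Let $p_0=\lceil\sqrt\ell\,\rceil$. Taking $r=2p_0+1$ in (1.1) gives $\pi_m(K)\le\gamma\sqrt\ell/m$. The zero operator has loss at most $\gamma\lambda$ on unit vectors in the closed span of $\{f_p:|p|>p_0\}$. The same is true for each $f_p$ with $\kappa_p<4\lambda$.

For each remaining $p$, take the cut-off with $\kappa_p/4<\alpha\le\kappa_p/2$. Then $q(\hat C)$ is the spectral projection of $\hat C$ on $[0,\alpha)$. By (P),
$$\|q(\hat C)f_p\|_H\le\frac2{\kappa_p}\|(\hat C-C)f_p\|_H\le\gamma\sqrt{\frac{\ell}{\kappa_pm}}.$$
Hence $\|q(\hat C)Kf_p\|_\lambda^2\le\gamma\ell/m$. Using this in place of (4.4) in the proof of Lemma 4.2, we get
$$L(\hat K_\alpha f_p,f_p)\le\gamma\big(\lambda+\kappa_p/(\alpha m)\big)\le\gamma\lambda.$$

We have split $H$ into $2p_0+2$ orthogonal subspaces. On each of them, Theorem 4.1 bounds the squared norm of $\hat K-K$ by $\gamma\ell^{9/2}/m$. Linearity and the Cauchy–Schwarz inequality give $\|\hat K-K\|_{H\to L_{2,\mu}}^2\le\gamma\ell^5/m$.

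*Lower bound for $\alpha\ge m^{-1/2}$.* Let $p$ be the least positive odd integer with $4\gamma_0\sqrt m\,\kappa_p\le e^{-p^2}$. Then $p^2\sim\log m/(2a-2)$, and
$$|\langle\hat K_\alpha f_p,f_p\rangle_H|=|\langle g_\alpha(SS^*)S_yf_p,Sf_p\rangle_m|\le2\gamma_0\kappa_p/\alpha\le\tfrac12e^{-p^2}.$$
Since $\langle h,e_p\rangle_\mu=\sqrt{\kappa_p}\,\langle h,f_p\rangle_H$ for $h\in H$,
$$\|(\hat K_\alpha-K)f_p\|_\mu\ge\tfrac12\sqrt{\kappa_p}\,e^{-p^2}=m^{-\frac{a+2}{4(a-1)}+o(1)}.\tag{5.4}$$

*Lower bound for $\lambda\le\alpha\le m^{-1/2}$.* Take $f=f_1$ and $h=\hat K_\alpha f-Kf$. The transition density is bounded below, so the conditional variance of $f(y_i)$ is at least $c$.

Choose a grid value $\alpha'\in(\alpha/2,\alpha]$, and let $\Pi$ be the spectral projection of $SS^*$ on $[4\gamma_1\alpha',\infty)$. By (2.3), $\operatorname{rank}\Pi\ge c\alpha^{-\beta}$. Lemma 3.1(b) with $J=\Pi$ gives
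$$\|\Pi\Xi f\|_m^2\ge c\alpha^{-\beta}/m-\lambda,$$
and here $\lambda=o(\alpha^{-\beta}/m)$. On the spectral range of $\Pi$ we have $zg_\alpha(z)\ge1/2$, by (3.2). Hence (4.3), and (4.4) with $\nu=1/2$, imply
$$\|Sh\|_m\ge\tfrac12\|\Pi\Xi f\|_m-\gamma\alpha\ge c\,(\alpha^{-\beta}/m)^{1/2}.$$

It remains to pass to the norm of $L_{2,\mu}$. By (3.1), Lemma 2.1(b) and (4.5),
$$\|h\|_H^2\le\gamma+\gamma\|(\hat C+\alpha')^{-1}S^*\Xi f\|_H^2\le\gamma+\gamma\ell\alpha^{-1-\beta}/m.$$
Lemma 2.1(a) with $\nu=\ell/m$ gives
$$\|Sh\|_m^2\le\gamma\|h\|_\mu^2+\gamma\ell m^{-1}\|h\|_H^2.$$
Since $m\alpha\ge\ell^3$, the last term is $o(\alpha^{-\beta}/m)$, uniformly in $\alpha$. Thus
$$\|h\|_\mu\ge c\,(\alpha^{-\beta}/m)^{1/2}\ge c\,m^{-\frac14-\frac1{4a}}.\tag{5.5}$$

The events used here depend on $\alpha'$, but not otherwise on $\alpha$ or $g_\alpha$. Choosing $a$ large in (5.4) and (5.5) completes the proof. □

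**Remark 5.2.** The bounds of [11, 12, 14, 16] concern one parameter, chosen from assumed regularity, and one norm of the error. Theorem 4.1 assumes no regularity and bounds the error on each observable. If $KH\subset H$, Lemma 4.2 with $\nu=0$ and the bound $\pi_m\le2m^{-1/2}$ recover the order $m^{-1/4}$ of [16], up to logarithms. Theorem 5.2 shows that this order can be almost squared on a system where no choice of $\alpha\ge\lambda$, a priori or a posteriori, substantially improves it.

The multilevel method of [9] assigns parameters to a prescribed basis using known smoothness indices. Here both the directions and the amount of regularization are learned from the data.

The matrix oracle inequality of [13, Theorem 3.1] assumes known isotropic Gaussian noise. Its remainder is proportional to the number of outputs, which is infinite for a Koopman operator. In Theorem 4.1 the noise is unknown and state dependent, and the role of the output dimension is taken by $n\pi_n(K)$. Theorem 5.1 shows that this quantity has the right order for polynomially decaying singular values. We do not claim that the logarithmic factors or the dependence on $M$ and $\varepsilon$ are optimal.
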